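# Honest confidence limits in semiparametric generalized linear models for time series: a sharp information bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric generalized linear models specify the conditional mean of a time series and leave its exponential family unknown. Simulations by Fung and Huang (2016) suggest that not knowing the family costs nothing. We determine how far this holds for honest confidence limits, which keep their level for every family, with no bound on its moments or on the size of the responses. The mean function is assumed not to involve the family.

An unknown family can imitate a mean function that has been clipped to an interval, and this gives an information bound. We construct a limit that is valid at every sample size and attains the bound whenever the true process is stationary, has a non-constant conditional mean, and satisfies tail, mixing and identification conditions. The construction is theoretical and is not tuned for practice.

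The bound is the parametric one if the conditional mean has no atoms at the ends of its range. In particular, the Bahadur–Savage obstruction disappears for first-order Gaussian and Poisson autoregressions with a nonzero coefficient. In the Gaussian case the transition occurs at coefficients of size $n^{-1/2+o(1)}$. Atoms can be costly: for an upper limit on a positive slope in a balanced, equally spaced four-level Gaussian design, the best variance is ten times the parametric one.

## 1 Introduction

Health and crime series are often analysed in order to put confidence limits on a mean or an intervention effect. An example is the Kings Cross assault series studied by Fung and Huang (2016), where the question is how much a change in liquor laws reduced the expected count. Because the response distribution is hard to specify, they proposed the model

$$Y_t\mid\mathcal F_{t-1}\sim F_{\mu_t(\beta)},\qquad t=1,\dots,n. \tag{1}$$

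Here $\mu_t(\beta)$ is a parametric conditional mean, and $F_\mu$ is the exponential tilt, with mean $\mu$, of an unknown distribution $F$. We collect the regression and dependence parameters in one vector $\beta$. Three cases will serve as illustrations.

**Example 1 (Linear autoregression).** The responses are real and $\mu_t=\nu+\rho(Y_{t-1}-\nu)$. A normal $F$ gives the Gaussian AR(1) process with mean $\nu$.

**Example 2 (Count autoregression).** The responses are counts and $\mu_t=\beta_0+\beta_1Y_{t-1}$. A Poisson $F$ gives the usual Poisson autoregression.

**Example 3 (Periodic designs).** The mean is $x_t^T\beta$ or $\exp(x_t^T\beta)$, where $x_t$ runs through a fixed cycle of doses, seasons or treatment regimes.

For independent data, model (1) is due to Rathouz and Gao (2009). Huang (2014) and Huang and Rathouz (2017) showed that, at a fixed regular $F$, the mean parameters can be estimated as efficiently as if $F$ were known. Fung and Huang (2016) state a consistency theorem for stationary series with compact support, remark that compactness can be relaxed, and report simulations in which their intervals match the parametric ones. All these statements concern one $F$ at a time. We ask whether they can be strengthened to a guarantee that holds for all $F$ at once.

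One might expect not, since Bahadur and Savage (1956) showed that an unrestricted distribution admits no useful confidence interval for its mean. Intervals that combine finite-sample validity with asymptotic efficiency have therefore used prior bounds. Romano and Wolf (2000) assume a known compact support, Derumigny, Girard and Guyonvarch (2025) a kurtosis bound, and Ramdas and Martinez-Taboada (2026) a moment bound.

In model (1) no prior bound is needed, because the data supply one. A right tail large enough to affect one conditional mean is amplified by tilting, so it would be seen at times when the mean is higher. This protects every conditional mean except the extreme ones. Fithian and Wager (2015) used tilting in a related way, borrowing the tail of a background sample for point estimation.

Sections 2 and 3 show how much can be hidden at the extremes. Section 4 shows that, to first order, nothing else can be hidden. Section 5 returns to the examples. Regularity conditions and proofs are in the Appendix.

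## 2 Clipped means in semiparametric GLMs

The response space $\mathcal Y$ is $\mathbb R$ or $\mathbb Z$ (the *signed* case), or else $[0,\infty)$ or $\{0,1,\dots\}$ (the *nonnegative* case). A *generator* is a measure $F$ on $\mathcal Y$, not concentrated at a point, whose Laplace transform is finite on some open interval. Let $\Theta$ be the largest such interval.

The *members* of its family are the probability measures $F^\theta(dy)\propto e^{\theta y}F(dy)$, $\theta\in\Theta$. They increase stochastically with $\theta$, and their means fill an open interval $M(F)$. The member with mean $\mu$ is $F_\mu$.

The parameter space $B\subset\mathbb R^d$ is compact and convex. The mean $\mu_t(\beta)$ is a known function of the information $\mathcal F_{t-1}$, which comprises presample values, earlier responses and covariates up to time $t$. It is twice continuously differentiable in $\beta$, is positive in the nonnegative case, and does not depend on $F$.

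Let $\mathcal P_n(\beta)$ consist of all laws satisfying (1) for some generator. The presample and covariates are unrestricted, and stationarity is not required. Fix $c\ne0$ and $\alpha\in(0,1)$. A lower limit $L_n$ for $c^T\beta$ is *honest* if

$$P(L_n\le c^T\beta)\ge1-\alpha\qquad\text{for all }\beta\in B,\ P\in\mathcal P_n(\beta). \tag{2}$$

Upper limits are obtained from $-c$, and intervals by combining two limits. Write $[u]_a^b=(u\vee a)\wedge b$.

**Theorem 1 (Clipping).** *Let $F$ be a generator and let $a\le b$, where $a\in M(F)\cup\{-\infty\}$ and $b\in M(F)\cup\{\infty\}$. In the nonnegative case take $a=-\infty$. Suppose that under $Q$,*

$$Y_t\mid\mathcal F_{t-1}\sim F_{[\mu_t(\beta)]_a^b},\qquad t=1,\dots,n.$$

*Then $Q$ is a total variation limit of laws in $\mathcal P_n(\beta)$. Hence every honest limit satisfies $Q(L_n\le c^T\beta)\ge1-\alpha$.*

When $a=b$, an independent and identically distributed sample is compatible with every $\beta$. This is the Bahadur–Savage phenomenon. The passage from total variation closure to impossibility is standard; see Donoho (1988) and Bertanha and Moreira (2020).

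## 3 A lower bound via clipped information

Let the true law $P^*$ have parameters $(\beta^*,F^*)$ and variance function $V$, and suppose that the process is stationary. Put

$$\mu_t^*=\mu_t(\beta^*),\quad g_t=\nabla\mu_t(\beta^*),\quad V_t=V(\mu_t^*),\quad e_t=Y_t-\mu_t^*.$$

Let $b^*$ be the essential supremum of $\mu_t^*$. Let $a^*$ be its essential infimum in the signed case, and $0$ in the nonnegative case. The derivative of $[\mu_t(\beta)]_{a^*}^{b^*}$ at $\beta^*$ in direction $h$ is

$$D_t(h)=\begin{cases}h^Tg_t,&a^*<\mu_t^*<b^*,\\ \min(h^Tg_t,0),&\mu_t^*=b^*,\\ \max(h^Tg_t,0),&\mu_t^*=a^*.\end{cases}$$

Define the *clipped information* and the associated variance by

$$I(h)=E\{D_t(h)^2/V_t\},\qquad \sigma^{-2}=\inf\{I(h):c^Th=-1\}. \tag{3}$$

When $J=E(g_tg_t^T/V_t)$ is nonsingular, the variance with $F^*$ known is $\sigma_0^2=c^TJ^{-1}c$. Always $\sigma\ge\sigma_0$, with equality if $\mu_t^*$ has no atom at $a^*$ or $b^*$. Unlike $\sigma_0$, the value of $\sigma$ can change when $c$ is replaced by $-c$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

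**Theorem 2 (Lower bound).** *Assume conditions R1–R2 of Appendix A.1, and let $L_n$ be honest.*

*(a) For every $x>0$,*

$$\limsup_{n\to\infty}P^*\{\sqrt n(c^T\beta^*-L_n)<x\}\le\Phi(x/\sigma-z_\alpha). \tag{4}$$

*(b) If $[\mu_t(\beta)]_{a^*}^{b^*}=\mu_t^*$ almost surely for some $\beta\in B$, then $P^*(L_n\le c^T\beta)\ge1-\alpha$ for every $n$.*

**Remark 1.** Suppose that $\sigma>\sigma_0$. Then any limit that agrees under $P^*$ with the parametric Wald limit up to $o_P(n^{-1/2})$ has worst-case coverage tending to zero. Otherwise it would satisfy (2) along a subsequence with some $\alpha'<1$. Applying (4) on that subsequence would give $x/\sigma_0-z_\alpha\le x/\sigma-z_{\alpha'}$, which fails for large $x$.

## 4 Attaining the bound via observable tail control

### 4.1 Methodology

The following inequality replaces a moment assumption. Write $GT=\int T\,dG$.

**Lemma 1.** *Let $T(y)=[y]_{-K}^K$, and let $K,\lambda,\delta>0$ satisfy $\lambda\delta\ge16K^2$. Let $G^-,G^+$ be members of one family, and put $p^\pm=G^\pm(|y|>K)$. Suppose that, for some $a<b$,*

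$$G^-T+\lambda p^-\le a-\delta,\qquad G^+T-\lambda p^+\ge b+\delta.$$

*Then every member $G$ of the family, with mean $\mu$, satisfies*

$$(\mu\wedge b)-\varepsilon\le GT\le(\mu\vee a)+\varepsilon,\qquad \varepsilon=2K^2/\lambda. \tag{5}$$

The hypotheses involve only bounded functions, so a pilot sample can verify them. We then invert a score test over a pilot confidence set, in the manner of Berger and Boos (1994). Set

$$\ell=e^{\sqrt{\log n}},\quad m=\lceil n/\ell\rceil,\quad n'=n-m,\quad r=\ell^2\sqrt m,\quad \delta=\ell^{10}/\sqrt m,\quad T(y)=[y]_{-\ell}^{\ell}.$$

Thus $\ell$ grows faster than any power of $\log n$ and more slowly than any power of $n$.

Fix a $1/n$-net of $B$ with $O(n^d)$ points. Let $\mathcal A$ consist of the subsets of $\{1,\dots,m\}$ defined by any one of

$$\mu_t(\beta')>q,\qquad \mu_t(\beta')<q,\qquad \mu_t(\beta')\wedge q>\mu_t(\beta''),\qquad \mu_t(\beta')\vee q<\mu_t(\beta''),$$

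where $\beta',\beta''$ are net points and $q\in n^{-1}\mathbb Z\cap[-\ell,\ell]$. Below, "stop" means report $L_n=-\infty$, and all selections are measurable.

**Step 1 (Pilot set).** Average $Y_t$ over each $A\in\mathcal A$ with $|A|\ge m/\ell$. Let $\hat b$ be the largest average minus $3\delta$, and $\hat a$ the smallest plus $3\delta$. Stop if there is no such $A$, if $\hat a\ge\hat b$, or if $\max_{t\le m}|Y_t|>\ell$. In the nonnegative case, now reset $\hat a=0$.

Let $\hat B$ be the set of $\beta\in B$ such that

$$\sum_{t\in A}\{\mu_t(\beta)\wedge\hat b\}-2r\le\sum_{t\in A}Y_t\le\sum_{t\in A}\{\mu_t(\beta)\vee\hat a\}+2r\quad\text{for all }A\in\mathcal A. \tag{6}$$

Stop if $\hat B$ is empty. Otherwise choose $\tilde\beta\in\hat B$ from the pilot data, and put $\tilde X_t=(\mu_t(\tilde\beta),\nabla\mu_t(\tilde\beta))$.

**Step 2 (Weights).** Consider functions $w(u,g)$ on $\mathbb R^{1+d}$, with supremum norm and Lipschitz constant at most $\ell$, such that

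$$w\ge0\text{ for }u\ge\hat b-1/\ell,\qquad w\le0\text{ for }u\le\hat a+1/\ell,\qquad \frac1m\sum_{t\le m}w(\tilde X_t)\nabla\mu_t(\tilde\beta)=c.$$

Stop if there are none. Otherwise let $\hat w$ minimize

$$\frac1m\sum_{t\le m}w(\tilde X_t)^2\{Y_t-\mu_t(\tilde\beta)\}^2.$$

A minimizer exists by the Arzelà–Ascoli theorem. Call the minimum $\hat\sigma^2$, stop if $\hat\sigma<1/\ell$, and put $w_t=\hat w(\tilde X_t)$.

**Step 3 (Test inversion).** With $w_t^\pm$ the positive and negative parts of $w_t$, define for $t>m$

$$\xi_t(\beta)=\frac{w_t^+\{T(Y_t)-T(\mu_t(\beta)\vee\hat a)\}-w_t^-\{T(Y_t)-T(\mu_t(\beta)\wedge\hat b)\}}{\hat\sigma\sqrt{n'}}.$$

Let $S(\beta)=\sum_{t>m}\xi_t(\beta)$ and $H(\beta)=\sum_{t>m}\xi_t(\beta)^2$. Reject $\beta$ if

$$S(\beta)\ge z_{\alpha_n}\quad\text{and}\quad|H(\beta)-1|\le\ell^{-2}.$$

Here $\alpha_n=\alpha-C_1\ell^{-1/2}$, where $C_1$ depends only on $B$ and is specified in Appendix A.4. Report

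$$L_n=\inf\{c^T\beta:\beta\in\hat B\text{ is not rejected}\}.$$

For the finitely many $n$ with $\alpha_n\le0$ or $\sqrt{n'}<2\ell^4$, stop instead.

### 4.2 Validity and efficiency

**Theorem 3 (Attainment).**

*(a) The limit $L_n$ is honest for every $n$.*

*(b) Let $P^*$ be any law satisfying R1–R4. Let $h^*$ attain the infimum in (3), and put $w_t^*=-\sigma^2D_t(h^*)/V_t$. Then*

$$L_n=c^T\beta^*+\frac1n\sum_{t=1}^nw_t^*e_t-\frac{z_\alpha\sigma}{\sqrt n}+o_P(n^{-1/2}), \tag{7}$$

*and $n^{-1/2}\sum w_t^*e_t$ converges in law to $N(0,\sigma^2)$. Hence equality holds in (4) for every $x>0$.*

If $\mu_t^*$ has no atom at $a^*$ or $b^*$, then $w_t^*=c^TJ^{-1}g_t/V_t$. In that case (7) is the expansion of the Wald limit computed with knowledge of $F^*$.

## 5 Examples

### 5.1 Autoregressions

In Example 1, take $B=[-\nu_0,\nu_0]\times[-\rho_0,\rho_0]$ with $\rho_0<1$. Suppose the truth is stationary and Gaussian, with an interior parameter, innovation variance $s^2$ and $\rho^*\ne0$. Then $a^*=-\infty$, $b^*=\infty$, and R1–R4 hold. So there are honest limits for $\nu$ with the parametric variance $s^2/(1-\rho^*)^2$.

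At $\rho^*=0$, Theorem 1 rules out informative limits. The next result locates the transition.

**Theorem 4 (Weak dependence).** *In this model, let $P_n$ be the stationary Gaussian law with unit innovation variance, mean $\nu^*\in(-\nu_0,\nu_0)$ and coefficient $\rho_n\to0$.*

*(a) If $\sqrt n\rho_n\to h\in\mathbb R$, every honest lower limit for $\nu$ satisfies*

$$\liminf_n P_n(L_n\le-\nu_0)\ge\Phi(z_\alpha-|h|)>0.$$

*(b) There is one honest lower limit such that, whenever $|\rho_n|\ge n^{-1/2+\eta}$ for some $\eta>0$,*

$$L_n=\bar Y_n-z_\alpha/\sqrt n+o_{P_n}(n^{-1/2}).$$

In Example 2, take $B\subset(0,\infty)\times[0,1)$ and a stationary Poisson truth with an interior parameter. The drift function $e^{sy}$, with $s>0$ small, gives geometric ergodicity and an exponential moment, and R1–R4 follow. Here $a^*=0$ and $b^*=\infty$, so honest limits again have the parametric variance.

### 5.2 Periodic designs

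In Example 3, start the cycle at a uniformly chosen phase, so that the process is stationary.

First let $\mu_t=\beta_0+\beta_1x_t$, where $x_t$ cycles through $k$ equally spaced values centred at zero. Suppose the truth is Gaussian with $\beta_1^*>0$. For $k=2$ or $3$, increasing the slope leaves the clipped means unchanged. By Theorem 2(b), no honest upper limit for the slope is consistent.

For $k\ge4$, conditions R1–R4 hold. By symmetry and convexity, the minimizer in (3) for either limit on the slope can be taken to have intercept component zero. A lower limit therefore uses all $k$ levels and has the parametric variance. An upper limit uses only the $k-2$ interior levels, so

$$\frac{\sigma^2}{\sigma_0^2}=\frac{k(k^2-1)}{(k-2)\{(k-2)^2-1\}}=\frac{k(k+1)}{(k-2)(k-3)}.$$

This ratio is $10$ for four levels, $5$ for five, and about $1.96$ for ten.

Next consider Poisson counts with $\mu_t=\exp(\beta_0+\beta_1s_t)$, where $s_t$ is a periodic treatment indicator and $\beta_1^*<0$. Raising $\beta_0$ with $\beta_0+\beta_1$ fixed leaves the clipped means unchanged. So no honest upper limit on the size of the reduction is consistent.

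Now add a term $\beta_2\cos(2\pi t/12)$ to the linear predictor, as in the Kings Cross analysis. Suppose that $\beta_2^*\neq0$ and that every month occurs under both regimes. Only the untreated peak month lies at $b^*$, and the other cells identify $\beta$. Thus R4 holds, and the seasonal variation makes honest root-$n$ limits possible.

## 6 Discussion

Under R1–R4, honest one-sided inference with an unknown family is asymptotically as hard as inference with a known family whose mean is clipped to $[a^*,b^*]$. Parametric performance can be guaranteed exactly when $\sigma=\sigma_0$. This is compatible with efficiency results for a fixed $F$, because the least favourable families change with $n$.

There are three limitations. The procedure returns $-\infty$ until $n$ is extremely large, so it proves that the bound is sharp but is not a practical method. Efficiency is proved for stationary processes, although validity also covers trends and one-off interventions. Finally, GLARMA recursions that scale residuals by the unknown variance function are not covered, since their mean depends on $F$.

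## Appendix

### A.1 Regularity conditions

These conditions concern only the law at which precision is assessed. They do not restrict the laws in (2). Put $X_t=(\mu_t^*,g_t)$.

**R1.** The point $\beta^*$ is interior to $B$, the sequence $(Y_t,\mu_t(\cdot))$ is stationary and ergodic, and $\mu_t^*$ is not almost surely constant.

**R2.** For some ball $B_0$ about $\beta^*$, almost surely $\mu_t(B_0)\subset M(F^*)$. Moreover $E\exp(U_t^\kappa)<\infty$ for some $\kappa>0$, where

$$U_t=1+|Y_t|+\sup_B\big(|\mu_t|+|\nabla\mu_t|+\|\nabla^2\mu_t\|\big)+\sup_{B_0}\big\{1/V(\mu_t)+|V'(\mu_t)|\big\}.$$

**R3.** For some $\kappa'>0$,

$$\sup_f\Big|\frac1k\sum_{t\le k}f(X_t,Y_t)-Ef(X_1,Y_1)\Big|=O_P(k^{-\kappa'}),$$

where $f$ ranges over functions with supremum norm and Lipschitz constant at most one.

**R4.** For every $\beta\ne\beta^*$, $P^*\{[\mu_t(\beta)]_{a^*}^{b^*}\ne\mu_t^*\}>0$. For every $h\ne0$, $I(h)>0$.

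**Remark 2.** Given R2, condition R3 holds if the relative frequency of every set has variance at most $C/k$. To see this, partition $[-k^\eta,k^\eta]^{d+2}$ into cubes of side $k^{-\eta}$, with $\eta$ small. This covers geometrically mixing sequences and the periodic examples.

**Remark 3.** If R4 fails, Theorem 2 excludes honest root-$n$ limits for $c=\beta^*-\beta$ or for $c=-h$. So under R1–R3, condition R4 is necessary and sufficient for such limits to exist in all directions.

### A.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $\theta_a,\theta_b$ be the tilts of $F$ with means $a,b$. Writing $\delta_j$ for a point mass, define

$$F^{(k)}=F|_{[-k,k]}+k^{-1}\sum_{j\in\mathcal Y\cap\mathbb Z}e^{-j^2}\delta_j+k^{-2}e^{-\theta_bk}\delta_k+k^{-2}e^{\theta_ak}\delta_{-k},$$

omitting any term that corresponds to an infinite endpoint. Its Laplace transform is finite everywhere, and its means fill $\mathbb R$ or $(0,\infty)$, as appropriate. Let $P_k\in\mathcal P_n(\beta)$ have this generator, with the same presample law and covariate kernels as $Q$.

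After multiplication by $e^{\theta y}$, the sum of the first two terms converges to $e^{\theta y}F(dy)$ in total variation weighted by $1+|y|$. The convergence is locally uniform in $\theta\in\Theta$. The last two terms then have masses

$$u_k=k^{-2}e^{(\theta-\theta_b)k},\qquad v_k=k^{-2}e^{(\theta_a-\theta)k}.$$

So, for fixed $\theta\in\Theta$, the tilted mean tends to the mean of $F^\theta$ if $\theta_a\le\theta\le\theta_b$. It tends to $+\infty$ if $\theta>\theta_b$, and to $-\infty$ if $\theta<\theta_a$.

Fix $\mu$ with $[\mu]_a^b\in M(F)$. By monotonicity, the tilt of $F^{(k)}$ with mean $\mu$ converges to the tilt of $F$ with mean $[\mu]_a^b$. At these tilts the mean equation gives

$$(k-\mu)u_k-(k+\mu)v_k=O(1).$$

Since $u_kv_k\le k^{-4}$, both masses tend to zero. Hence $F^{(k)}_\mu\to F_{[\mu]_a^b}$ in total variation. Coupling the two processes one step at a time and using dominated convergence,

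$$\|P_k-Q\|_{TV}\le\sum_{t\le n}E_Q\big\|F^{(k)}_{\mu_t(\beta)}-F_{[\mu_t(\beta)]_a^b}\big\|_{TV}\to0.\qquad\square$$

*Proof of Theorem 2.* Fix $h$ with $c^Th=-x$. Put $\beta_n=\beta^*+h/\sqrt n$ and $\Delta_t=[\mu_t(\beta_n)]_{a^*}^{b^*}-\mu_t^*$. For large $n$, the interval between $\mu_t^*$ and $\mu_t^*+\Delta_t$ lies in $\mu_t(B_0)$.

Let $Q_n$ be obtained from $P^*$ by changing the conditional means to $\mu_t^*+\Delta_t$. A clipping endpoint outside $M(F^*)$ is never active and may be replaced by $\pm\infty$. Theorem 1 therefore gives $Q_n(L_n>c^T\beta_n)\le\alpha$.

The log-likelihood ratio is

$$\log\frac{dQ_n}{dP^*}=\sum_t\int_{\mu_t^*}^{\mu_t^*+\Delta_t}\frac{Y_t-u}{V(u)}\,du=\sum_t\frac{\Delta_te_t-\Delta_t^2/2}{V_t}+\sum_t(A_te_t+A_t').$$

Here $A_t,A_t'$ are predictable, with $|A_t|\le U_t^3\Delta_t^2$ and $|A_t'|\le U_t^3|\Delta_t|^3$, because $|(1/V)'|\le U_t^3$ on the range of integration. Since $\sqrt n|\Delta_t|\le|h|U_t$, the last sum is $o_P(1)$.

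Dominated convergence gives $E[\{\sqrt n\Delta_t-D_t(h)\}^2/V_t]\to0$. By the ergodic theorem and the martingale central limit theorem, the log-likelihood ratio converges under $P^*$ to $N(-I(h)/2,I(h))$. The Neyman–Pearson lemma then gives

$$\limsup_n P^*(L_n>c^T\beta_n)\le\Phi\{I(h)^{1/2}-z_\alpha\}.$$

The infimum of $I(h)$ over $c^Th=-x$ is $x^2/\sigma^2$, which proves (a). For (b), apply Theorem 1 with $Q=P^*$, treating inactive endpoints in the same way. $\square$

### A.3 Two inequalities

*Proof of Lemma 1.* Subtracting the hypotheses gives

$$2\delta+\lambda(p^-+p^+)\le G^+T-G^-T\le2K.$$

Hence the tilts satisfy $\theta^-<\theta^+$, and $p^-+p^+\le\delta/(8K)\le1/8$. By stochastic ordering, every member with tilt in $[\theta^-,\theta^+]$ puts mass at most $\delta/(8K)$ outside $[-K,K]$.

For such a member, $\phi(\theta)=E_\theta(Y\mid|Y|\le K)$ is within $\delta/4$ of $F^\theta T$. Also $\phi'(\theta)=\operatorname{var}_\theta(Y\mid|Y|\le K)\le K^2$. So if $\theta\in[\theta^-,\theta^+]$ and $F^\theta T\le b$, then

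$$K^2(\theta^+-\theta)\ge\phi(\theta^+)-\phi(\theta)\ge\lambda p^++\delta/2.$$

On the other hand,

$$\frac{d}{ds}\log F^s(Y\le K)=E_s(Y\mid Y\le K)-E_sY\le E_s(Y\wedge K)-E_sY=-E_s(Y-K)^+.$$

The function $s\mapsto E_s(Y-K)^+$ is nondecreasing. Integrating from $\theta$ to $\theta^+$ gives

$$(\theta^+-\theta)E_\theta(Y-K)^+\le-\log(1-p^+)\le2p^+.$$

Therefore $E_\theta(Y-K)^+\le2K^2/\lambda=\varepsilon$. This applies in particular at $\theta^-$, and so by monotonicity at every smaller tilt. Thus each member with $GT\le b$ satisfies $GT\ge\mu-\varepsilon$, which proves the first inequality in (5). The second follows by the reflection $y\mapsto-y$. $\square$

The next lemma is a version of Lindeberg's smoothing argument that uses the observed quadratic variation.

**Lemma 2.** *Let $\xi_1,\dots,\xi_k$ be adapted, with $|\xi_t|\le\zeta$ and $E(\xi_t\mid\mathcal F_{t-1})\le\omega/k$, where $\omega\ge0$ and $0<\zeta\le\tau\le1$. There is a universal constant $C_0$ such that, for every $z$,*

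$$P\Big(\sum\xi_t\ge z,\ \Big|\sum\xi_t^2-1\Big|\le\tau^2\Big)\le1-\Phi(z)+C_0(\tau^{1/2}+\omega/\tau+\zeta/\tau^3).$$

*Proof.* For $q\le1+2\tau^2$, put

$$u(q,s)=\Phi\Big(\frac{s-z+2\tau^{1/2}}{(1+3\tau^2-q)^{1/2}}\Big).$$

Then $u_q+u_{ss}/2=0$, $0\le u_s\le1/\tau$, and $\partial_s^ju=O(\tau^{-j})$ for $j\le4$. For $|\xi|\le\tau$, Taylor's theorem gives, on this domain,

$$u(q+\xi^2,s+\xi)-u(q,s)=u_s(q,s)\xi+O(|\xi|^3/\tau^3).$$

Evaluate $u$ along the partial sums $(\sum\xi_t^2,\sum\xi_t)$. Stop at time $k$, or earlier if the first coordinate exceeds $1+\tau^2$. That coordinate then never exceeds $1+2\tau^2$, so the stopped sum of $|\xi_t|^3$ is at most $3\zeta$. The expected final value of $u$ is therefore at most

$$u(0,0)+\omega/\tau+O(\zeta/\tau^3).$$

On the event in the lemma there is no early stop, and the final value is at least $\Phi(\tau^{-1/2})\ge1-\tau$. Finally, $u(0,0)=1-\Phi(z)+O(\tau^{1/2})$, uniformly in $z$. $\square$

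### A.4 Proof of Theorem 3(a)

Fix $P\in\mathcal P_n(\beta)$. Let $G_t$ be the conditional law of $Y_t$, and put $p_t=G_t(|y|>\ell)$. Let $\mathcal E$ be the event that both of the following hold:

- $|\sum_{t\in A}\{T(Y_t)-G_tT\}|\le r$ for every $A\in\mathcal A$;
- either $\max_{t\le m}|Y_t|>\ell$ or $\sum_{t\le m}p_t\le\ell$.

The sets in $\mathcal A$ are given by $O(n^{2d+2})$ predictable rules. By the Azuma–Hoeffding inequality, the first statement fails with probability $O(n^{2d+2}e^{-\ell^2/2})$. Since $(1-p)e^p\le1$, the process

$$1\Big(\max_{s\le t}|Y_s|\le\ell\Big)\exp\Big(\sum_{s\le t}p_s\Big)$$

is a supermartingale. So the second statement fails with probability at most $e^{-\ell}$.

Suppose that $\mathcal E$ holds and that the conditions at the start of Step 1 do not cause a stop. Put $\lambda=\delta m/\ell^2$. Over the set that defines $\hat b$, the average of $G_tT-\lambda p_t$ is at least

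$$\hat b+3\delta-r\ell/m-\lambda\ell^2/m\ge\hat b+\delta.$$

Hence some $G_t$ can serve as $G^+$ in Lemma 1. Likewise some $G_t$ can serve as $G^-$, using $\hat a$ before any reset.

Since $\lambda\delta=\ell^{18}\ge16\ell^2$, inequality (5) holds for the whole family, with $a=\hat a$, $b=\hat b$ and $\varepsilon=2\ell^{-6}/\sqrt m$. It survives the reset to $\hat a=0$, because $T(y)\le y$ for $y\ge0$. As $m\varepsilon\le r/2$, the true $\beta$ satisfies (6), even with $3r/2$ in place of $2r$.

If the procedure stops, it covers. Otherwise condition on $\mathcal F_m$. By (5) and $|G_tT|\le\ell$, the variables $\xi_t(\beta)$ satisfy Lemma 2 with

$$\tau=1/\ell,\qquad \zeta=2\ell^3/\sqrt{n'},\qquad \omega=\ell^2\varepsilon\sqrt{n'}\le2\ell^{-7/2}.$$

Choose $C_1$ so that, for all $n$ at which the procedure is run, the remainder in Lemma 2 plus the bound on $P(\mathcal E^c)$ is at most $C_1\ell^{-1/2}$. The probability of non-coverage is then at most $\alpha_n+C_1\ell^{-1/2}=\alpha$. $\square$

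This proof applies to any predictable weights with $|w_t|\le\ell$ and any $\mathcal F_m$-measurable $\hat\sigma\ge1/\ell$.

### A.5 Proof of Theorem 3(b)

Assertions about the sample below hold with probability tending to one. Call a quantity *negligible* if it is $O_P(n^{-\eta})$ for some $\eta>0$. Multiplication by a power of $\ell$ preserves this property.

*The estimated range.* By R2, $\max_{t\le n}U_t\le\ell$ and $\sum_{t\le m}|G_tT-\mu_t^*|\le1$. Together with $\mathcal E$, this gives

$$\Big|\sum_{t\in A}(Y_t-\mu_t^*)\Big|\le2r\qquad\text{for all }A\in\mathcal A. \tag{8}$$

Each average in Step 1 is thus within $2\delta$ of the corresponding average of $\mu_t^*$. Hence $\hat a\ge a^*$ and $\hat b\le b^*$.

Let $\beta''$ be the net point nearest $\beta^*$. If $q$ approaches a fixed number below $b^*$, the set $\{t:\mu_t(\beta'')>q\}$ has frequency bounded away from zero, and its response average is at least $q-o(1)$. So $\hat b\to b^*$ in probability. Similarly, before any reset, $\hat a$ converges to the essential infimum of $\mu_t^*$. By R1 and Appendix A.4, Step 1 does not stop, and $\hat a\to a^*$.

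*The pilot set.* Define

$$R_t(\beta;a,b)=\{(\mu_t(\beta)\wedge b)-\mu_t^*\}^++\{\mu_t^*-(\mu_t(\beta)\vee a)\}^+.$$

For $\beta\in\hat B$, choose $\beta'$ and $q$ nearest to $\beta$ and $\hat b$, and let $A=\{t:\mu_t(\beta')\wedge q>\mu_t(\beta'')\}$. By (6) and (8), the sum of $(\mu_t(\beta)\wedge\hat b)-\mu_t^*$ over $A$ is at most $4r$.

Rounding changes each term by at most $2\ell/n$, so the sum of the positive parts over all $t\le m$ is at most $5r$. The other half of $R_t$ is treated in the same way, giving

$$\sum_{t\le m}R_t(\beta;\hat a,\hat b)\le10r\qquad\text{for all }\beta\in\hat B. \tag{9}$$

Write $\beta=\beta^*+sh$ with $s\ge0$ and $|h|=1$. The pairs $(s,h)$ with $\beta\in B$ form a compact set. For fixed $a>a^*$ and $b<b^*$, the function $R_t(\beta;a,b)/s$ is bounded by $U_t$. It extends continuously to $s=0$ with value

$$(h^Tg_t)^+1(\mu_t^*<b)+(h^Tg_t)^-1(\mu_t^*>a).$$

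As $a\downarrow a^*$ and $b\uparrow b^*$, its expectation increases to $E|[\mu_t(\beta)]_{a^*}^{b^*}-\mu_t^*|/s$ for $s>0$, and to $E|D_t(h)|$ for $s=0$. These limits are positive by R4. By compactness, one pair $(a,b)$ makes the expectation uniformly positive.

The uniform ergodic theorem and monotonicity in $(a,b)$ now bound the left side of (9) below by a positive constant times $m|\beta-\beta^*|$. Conversely, $\beta^*$ satisfies (6) with slack $r/2$, and each $\mu_t$ is $\ell$-Lipschitz. Therefore

$$\Big\{\beta:|\beta-\beta^*|\le\frac{\ell}{2\sqrt m}\Big\}\subset\hat B\subset\Big\{\beta:|\beta-\beta^*|\le\frac{\ell^3}{\sqrt n}\Big\}. \tag{10}$$

*The optimal weights.* Let $\Pi$ denote integration over the law of $X_1$, and put $\langle w,v\rangle=\Pi(wvV)$, with norm $\|\cdot\|$. Call $w$ *admissible* if $\|w\|<\infty$, $w\ge0$ where $\mu^*=b^*$, and $w\le0$ where $\mu^*=a^*$. Each function $-D(h)/V$ is admissible.

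The function $I$ is continuously differentiable, positively homogeneous of degree two, and positive away from zero. So $h^*$ exists. Its first-order condition says that $\Pi\{D(h^*)g/V\}$ is a multiple of $c$. Since $D(h)\,h^Tg=D(h)^2$, that multiple is $-\sigma^{-2}$. Hence $w^*=-\sigma^2D(h^*)/V$ satisfies $\Pi(w^*g)=c$ and $\|w^*\|=\sigma$.

For admissible $w$ we have $wD(h^*)\le w\,h^{*T}g$. Thus

$$\langle w,w^*\rangle\ge-\sigma^2h^{*T}\Pi(wg). \tag{11}$$

Let $\mathcal C$ be the cone of bounded Lipschitz functions that are nonnegative on $\{u\ge b\}$ and nonpositive on $\{u\le a\}$, for some $b<b^*$ and $a>a^*$. Every admissible function is a norm limit of elements of $\mathcal C$. Indeed, its positive and negative parts can be approximated by nonnegative Lipschitz functions with compact support in $\{u>a^*\}$ and $\{u<b^*\}$, respectively.

Approximating $-D(h)/V$ shows that, for each $h\ne0$, some $w\in\mathcal C$ has $h^T\Pi(wg)<0$. So the convex cone $\{\Pi(wg):w\in\mathcal C\}$ lies in no closed half-space, and must be $\mathbb R^d$. Fix $f_1,\dots,f_{2d}\in\mathcal C$ whose vectors $\Pi(f_jg)$ are the coordinate vectors and their negatives.

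*The estimated weights.* Consider averages, over either $t\le m$ or $t>m$, of

$$w(\tilde X_t)\nabla\mu_t(\beta)\qquad\text{and}\qquad w(\tilde X_t)^2\{Y_t-\mu_t(\beta)\}^2. \tag{12}$$

They differ negligibly from $\Pi(wg)$ and $\|w\|^2$. This holds uniformly over $\beta\in\hat B$ and over $w$ with supremum norm and Lipschitz constant at most $2\ell$.

To prove this, use (10) to replace $\tilde X_t$ by $X_t$ and $\beta$ by $\beta^*$. Then clip each coordinate of $(X_t,Y_t)$ at $\pm\ell$. The averages do not change, and by R2 the expectations change negligibly. The resulting functions have supremum norms and Lipschitz constants bounded by a power of $\ell$, so R3 applies at $k=m$ and $k=n$.

Given $\eta>0$, choose $w\in\mathcal C$ with $\|w-w^*\|\le\eta$. It meets the linear constraint in Step 2 up to an error $O(\eta)+o_P(1)$. The convex hull of the pilot moment vectors of the $f_j$ contains a fixed ball about zero. So the error can be removed exactly by adding a nonnegative combination of the $f_j$, with coefficients $O(\eta)+o_P(1)$.

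The resulting function also meets the sign constraints, because $\hat a\to a^*$ and $\hat b\to b^*$. Hence Step 2 is feasible and, since $\eta$ was arbitrary, $\hat\sigma\le\sigma+o_P(1)$.

On the other hand, $\hat w$ is admissible, since $\hat a\ge a^*$ and $\hat b\le b^*$. By the approximation for (12), $\Pi(\hat wg)=c+o_P(1)$ and $\|\hat w\|^2=\hat\sigma^2+o_P(1)$. Then (11) gives

$$\|\hat w-w^*\|^2\le\hat\sigma^2-\sigma^2+o_P(1).$$

Therefore $\|\hat w-w^*\|\to0$ and $\hat\sigma\to\sigma$ in probability.

*The test statistic.* By (10), $|\mu_t(\beta)-\mu_t(\tilde\beta)|<1/\ell$ on $\hat B$. The sign constraints and the bound $U_t\le\ell$ then make all clipping in $\xi_t$ inactive, so

$$\xi_t(\beta)=w_t\{Y_t-\mu_t(\beta)\}/(\hat\sigma\sqrt{n'}).$$

By the approximation for (12), both $H(\beta)-1$ and $n'^{-1}\sum_{t>m}w_tg_t-c$ are negligible. In particular, the condition on $H$ in Step 3 holds throughout $\hat B$. A Taylor expansion and (10) give, uniformly on $\hat B$,

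$$\hat\sigma S(\beta)=\frac1{\sqrt{n'}}\sum_{t>m}w_te_t-\sqrt{n'}\,c^T(\beta-\beta^*)+o_P(1). \tag{13}$$

It remains to replace $w_t$ by $w_t^*$. Fix $w\in\mathcal C$ and put $v_t=w_t-w(X_t)$, setting $w_t=0$ after a stop. For $t>m$ and large $n$, these variables are predictable and bounded by $2\ell$. As above,

$$\frac1{n'}\sum_{t>m}v_t^2e_t^2=\|w^*-w\|^2+o_P(1).$$

The same holds with $V_t$ in place of $e_t^2$, because the difference is a martingale average with variance $O(\ell^4/n')$. By Lenglart's inequality, for every $x>0$,

$$\limsup_n P^*\Big(\Big|\frac1{\sqrt{n'}}\sum_{t>m}v_te_t\Big|>x\Big)\le\frac{\|w^*-w\|^2}{x^2}.$$

Chebyshev's inequality gives the same bound with $w(X_t)-w_t^*$ in place of $v_t$. Let $w\to w^*$ and use $m/n\to0$. The first term of (13) is then $n^{-1/2}\sum_{t\le n}w_t^*e_t+o_P(1)$, which is asymptotically $N(0,\sigma^2)$ by the martingale central limit theorem.

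Finally, by (10), $\hat B$ contains a ball about $\beta^*$ whose radius is of larger order than $n^{-1/2}$. Solving $S(\beta)<z_{\alpha_n}$ in (13) gives (7). $\square$

### A.6 Proof of Theorem 4

Put $x_t=Y_{t-1}-\nu^*$ and $\beta^*=(\nu^*,\rho_n)$.

(a) Let $Q_n$ keep the presample law and make $Y_1,\dots,Y_n$ independent $N(\nu^*,1)$ variables, independent of the presample. Theorem 1, with $a=b=\nu^*$ and $\beta=(-\nu_0,0)$, gives $Q_n(L_n>-\nu_0)\le\alpha$. Under $P_n$,

$$\log\frac{dQ_n}{dP_n}=-\rho_n\sum x_te_t-\frac{\rho_n^2}2\sum x_t^2$$

converges in law to $N(-h^2/2,h^2)$. The Neyman–Pearson lemma gives $\limsup P_n(L_n>-\nu_0)\le\Phi(|h|-z_\alpha)$.

(b) Keep Steps 1 and 3. In Step 2, put $k=(\log\ell)^{1/3}$ and use

$$w_t=\chi(Y_{t-1}-\tilde\nu),\qquad \chi(x)=\min\{1,(k-|x|)^+\}.$$

Let $\hat\sigma^2$ be the pilot average of $w_t^2\{Y_t-\mu_t(\tilde\beta)\}^2$, and stop if $\hat\sigma<1/\ell$. The limit is honest by Appendix A.4.

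The laws $P_n$ satisfy R2 uniformly. They mix geometrically at a common rate, so R3 holds uniformly for $(x_t,e_t)$. In particular (8) holds. Now $\delta=o(|\rho_n|)$, and each of the events $\{x_t>k+4\}$ and $\{x_t<-k-4\}$ has pilot frequency $\ell^{-o(1)}$. Taking $q$ nearest to $\nu^*\pm(k+3)|\rho_n|$ in Step 1 therefore gives

$$\hat a\le\nu^*-(k+2)|\rho_n|,\qquad \hat b\ge\nu^*+(k+2)|\rho_n|.$$

Inequality (9) and the first inclusion in (10) follow as before. For $|x_t|\le1$,

$$R_t(\beta;\hat a,\hat b)\ge\min\big\{|(1-\rho)(\nu-\nu^*)+(\rho-\rho_n)x_t|,\ |\rho_n|\big\}.$$

When $x_t$ lies in the appropriate one of $[-1,-1/2]$ and $[1/2,1]$, the two summands have the same sign. Their sum then has modulus at least a positive constant times $|\beta-\beta^*|$. Both intervals have frequency bounded away from zero, and $r/m=o(|\rho_n|)$. So (9) gives the second inclusion in (10).

If $w_t>0$, then $|x_t|\le k+1$, so clipping is inactive for every $\beta\in\hat B$. By R3, $\hat\sigma\to1$ and $H(\beta)-1$ is uniformly negligible. Moreover,

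$$\hat\sigma\sqrt{n'}\,S(\beta)=\sum_{t>m}w_te_t-(1-\rho)(\nu-\nu^*)\sum_{t>m}w_t-(\rho-\rho_n)\sum_{t>m}w_tx_t.$$

Since $E\{\chi(x_t)x_t\}=0$, the average of $w_tx_t$ is negligible. By (10), the last term is thus $o_P(\sqrt n)$ uniformly on $\hat B$.

The average of $w_t\in[0,1]$ tends to one. Hence Lenglart's inequality gives $\sum_{t>m}w_te_t=\sum_{t\le n}e_t+o_P(\sqrt n)$. Also $\rho\to0$ uniformly on $\hat B$. Inverting the test gives

$$L_n=\nu^*+\frac1n\sum_{t\le n}e_t-\frac{z_\alpha}{\sqrt n}+o_P(n^{-1/2})=\bar Y_n-\frac{z_\alpha}{\sqrt n}+o_P(n^{-1/2}).\qquad\square$$
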